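# Layered Bonferroni approximations of joint chance constraints with known marginals and shared uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a joint chance constraint with right-hand side uncertainty in which the uncertain parameters form blocks with known distributions and unknown dependence between blocks. When every inequality has a block of its own, Xie, Ahmed and Jiang proved that an optimized union bound is exact, and that the feasible set is convex if the blocks are scalar with convex tails. We ask what remains true when the inequalities share blocks. We show that convexity survives in full: if each block has a convex tail up to the risk level $\epsilon$, then the feasible set is convex, whatever the number of inequalities and the pattern of sharing. For $\epsilon\le 1/2$ this covers scalar parameters with symmetric unimodal densities and Gaussian blocks of any dimension. The proof rests on an exact representation by a layered version of the union bound. Under the same tail condition, if each inequality involves at most $k\ge2$ blocks, then $N$ layers give a convex inner approximation that loses a factor of at most $1+(k-2)/(2N)$ in risk. This factor is sharp for all $N$ and $k$, and one layer is exact for $k=2$. For scalar blocks with piecewise constant densities and convex tails, a relative risk accuracy $\delta$ is achieved by a linear program of size polynomial in the input and $1/\delta$. Polynomial dependence on $\log(1/\delta)$ is impossible unless P = NP, even for uniform marginals.

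**Mathematics Subject Classification** 90C15 · 90C25 · 60E15

## 1 Introduction

### 1.1 Setting

We study the distributionally robust chance constrained problem

$$\min\ c^\top x, \tag{1a}$$

$$\text{s.t. } x\in S, \tag{1b}$$

$$\inf_{\mathbb P\in\mathcal P}\mathbb P\Big\{\xi:\sum_{j\in[J]}a_{ij}^\top\xi_j\le b_i(x),\ \forall i\in[I]\Big\}\ge1-\epsilon. \tag{1c}$$

Here $[R]:=\{1,\dots,R\}$, $S\subseteq\mathbb R^n$, $\epsilon\in(0,1)$, and $b(x)=(b_1(x),\dots,b_I(x))$ is affine in $x$. The random vector $\xi=(\xi_1,\dots,\xi_J)\in\mathbb R^m$ consists of *blocks* $\xi_j\in\mathbb R^{m_j}$ with known distributions $\mathbb P_j$. The ambiguity set $\mathcal P$ contains all joint distributions with these marginals. The coefficients $a_{ij}\in\mathbb R^{m_j}$ do not depend on $x$, so (1c) has right-hand side uncertainty.

Let $A_j$ be the $I\times m_j$ matrix with rows $a_{ij}^\top$. Inequalities between vectors are componentwise. We write the worst-case violation probability and the feasible region of (1c) as

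$$V(b):=\sup_{\mathbb P\in\mathcal P}\mathbb P\Big\{\sum_{j\in[J]}A_j\xi_j\not\le b\Big\},\qquad Z(\epsilon):=\{x\in\mathbb R^n:V(b(x))\le\epsilon\}. \tag{2}$$

Inequality $i$ involves the blocks in $J_i:=\{j:a_{ij}\ne0\}$. Throughout, $k$ is a positive integer with $|J_i|\le k$ for all $i\in[I]$.

The constraint is *separable* if $J=I$ and $J_i=\{i\}$ for all $i$. Separability fails, for example, when one demand loads several links of a network, or when one activity lies on several paths of a project. Our aim is to determine the shape of $Z(\epsilon)$ in such cases.

### 1.2 Related literature

For a single known distribution, right-hand side uncertainty leads to a convex feasible set under log-concavity [16], or for suitable copulas and small risk [8,20]. In the distributionally robust setting, convexity is known for a mean, a conic support and a positively homogeneous dispersion measure [7], for certain moment sets [22], and for Wasserstein balls around log-concave distributions [19].

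The closest work is by Xie, Ahmed and Jiang [23]. Following a question in [14], they study the *optimized Bonferroni approximation*

$$Z_B:=\Big\{x:\exists s\in\mathbb R^I_+,\ \sum_{i}s_i\le\epsilon,\ \sup_{\mathbb P\in\mathcal P}\mathbb P\Big\{\sum_j a_{ij}^\top\xi_j>b_i(x)\Big\}\le s_i,\ \forall i\in[I]\Big\}. \tag{3}$$

In the separable case they prove that $Z_B=Z(\epsilon)$ (their Theorem 3). They also prove that this set is convex when the blocks are scalar and their distribution functions are concave in the relevant tails (their Theorem 10). We are not aware of a convexity result for this ambiguity set that allows the inequalities to share blocks.

The evaluation of $V(b)$ at a fixed $b$ is a classical problem of risk aggregation. Splitting $b$ among the summands and applying the union bound gives the *standard bound*. It is sharp for two scalar summands [13,18] and was extended to vectors in [5,12]. Better bounds [4,5] come from the duality theory of marginal problems [10]. For one inequality and monotone tail densities, exact formulas are given in [2,9], building on joint mixability [21]. For discrete marginals, evaluation is NP-hard [11], and pseudopolynomial linear programs are available for integer supports and 0/1 coefficients [15]. These results do not address convexity in the vector $b$. For one inequality, the feasible values of $b$ simply form a half-line.

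### 1.3 Contributions

We allocate risk to blocks instead of inequalities, and we give each block several nested tests instead of one. This leads to the following results.

1. For arbitrary marginals, a continuum of such layers represents $Z(\epsilon)$ exactly (Theorem 2).
2. If every block has a convex tail up to level $\epsilon$, in the sense of Assumption (A1) below, then $Z(\epsilon)$ is convex and $V$ is convex where it is at most $\epsilon$ (Theorem 3). Neither separability, log-concavity nor finite moments are needed. A block that violates (A1), together with one uniform variable, already yields a nonconvex set.
3. Under (A1) and for $k\ge2$, the approximation with $N$ layers loses a factor of at most $1+(k-2)/(2N)$ in risk, and this is sharp (Theorems 4 and 5). In particular, the union bound over blocks is exact for any system with at most two blocks per inequality.
4. Under (A1), for scalar blocks with piecewise constant densities, the approximation is a linear program whose size is polynomial in the input and the inverse accuracy (Theorem 6). Exact membership in $Z(\epsilon)$ is coNP-hard for uniform marginals, although the set is then convex (Theorem 8).

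## 2 Layered Bonferroni approximation

This section defines the approximation and shows that it becomes exact as the number of layers grows. The marginals are arbitrary here.

### 2.1 Finitely many layers

The vector $A_j\xi_j$ lies in the subspace $\mathcal Y_j:=\{y\in\mathbb R^I:y_i=0\text{ whenever }j\notin J_i\}$. The *tail function* of block $j$ is

$$G_j(y):=\mathbb P_j\{A_j\xi_j\not\le y\},\qquad y\in\mathcal Y_j.$$

It is nonincreasing and lower semicontinuous, because $1-G_j$ is the restriction of a distribution function.

**Definition 1** (*Layered Bonferroni approximation*) For an integer $N\ge1$, let $Z_N(\epsilon)$ be the set of all $x$ for which there exist $y_j^\ell\in\mathcal Y_j$ and $s_j^\ell\in\mathbb R$, for $j\in[J]$ and $0\le\ell\le N-1$, such that

$$\sum_{j\in[J]}y_j^{\ell_j}\le b(x)\quad\text{for all }(\ell_1,\dots,\ell_J)\in\mathbb Z_+^J\text{ with }\sum_j\ell_j\le N-1, \tag{4a}$$

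$$y_j^0\le y_j^1\le\dots\le y_j^{N-1}\quad\text{for all }j, \tag{4b}$$

$$G_j(y_j^\ell)\le s_j^\ell\le\epsilon\quad\text{for all }j,\ell, \tag{4c}$$

$$\sum_{j\in[J]}\sum_{\ell=0}^{N-1}s_j^\ell\le N\epsilon. \tag{4d}$$

The set $Z_1(\epsilon)$ is the optimized union bound over blocks, that is, the standard bound. It equals $Z_B$ in the separable case. For general $N$, the system can be violated only if at least $N$ of the tests $A_j\xi_j\le y_j^\ell$ fail. The following counting argument is the one behind Rüger's inequality [17].

**Lemma 1** $Z_N(\epsilon)\subseteq Z(\epsilon)$.

*Proof* Let $(x,y,s)$ satisfy (4), and let $L_j$ be the number of indices $\ell$ with $A_j\xi_j\not\le y_j^\ell$. If $\sum_jL_j\le N-1$, then $A_j\xi_j\le y_j^{L_j}$ for all $j$ by (4b), and hence $\sum_jA_j\xi_j\le b(x)$ by (4a). Under any $\mathbb P\in\mathcal P$, Markov's inequality therefore bounds the violation probability by

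$$\frac1N\sum_j\mathbb E[L_j]=\frac1N\sum_{j,\ell}G_j(y_j^\ell)\le\epsilon.\qquad\square$$

### 2.2 Exactness with a continuum of layers

We use Kellerer's duality theorem, including dual attainment.

**Theorem 1** (Sect. 2 of [10]) *For every Borel set $B\subseteq\mathbb R^m$,*

$$\sup_{\mathbb P\in\mathcal P}\mathbb P\{B\}=\min\Big\{\sum_j\mathbb E_{\mathbb P_j}[f_j]:\ \sum_jf_j(\xi_j)\ge\mathbb I(\xi\in B)\ \text{for all }\xi\in\mathbb R^m\Big\}, \tag{5}$$

*where the minimum is over real-valued integrable Borel functions $f_j$.*

We may take $0\le f_j\le1$ in (5). Indeed, feasibility gives $\sum_j\inf f_j\ge0$, so adding constants with zero sum makes every $f_j$ nonnegative. Truncation at 1 then preserves feasibility.

The constraints in (5) are not jointly convex in $f$ and $b$. The next theorem replaces each $f_j$ by the support functions of its sublevel sets, in which these constraints become linear. It also shows that only the tails of the marginals enter the representation. Let $\Delta:=\{t\in\mathbb R^J_+:\sum_jt_j\le1\}$.

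**Theorem 2** *Let $b\in\mathbb R^I$ and $v\in[0,1)$. Then $V(b)\le v$ if and only if there are nondecreasing maps $y_j:[0,1]\to\mathcal Y_j$, $j\in[J]$, such that*

$$\sum_jy_j(t_j)\le b\quad\text{for all }t\in\Delta, \tag{6a}$$

$$\sum_j\int_0^1G_j(y_j(t))\,dt\le v, \tag{6b}$$

$$G_j(y_j(t))\le v\quad\text{for all }j\in[J],\ t\in[0,1]. \tag{6c}$$

*Proof* Let $B:=\{\xi:\sum_jA_j\xi_j\not\le b\}$.

Suppose that (6) holds. The set $\{t\in[0,1]:A_j\xi_j\not\le y_j(t)\}$ is an initial interval of $[0,1]$. Let $f_j(\xi_j)$ be its length. If $\sum_jf_j(\xi_j)<1$, we can choose $t\in\Delta$ with $t_j>f_j(\xi_j)$ for all $j$. Then $A_j\xi_j\le y_j(t_j)$ for all $j$, and $\xi\notin B$ by (6a). Thus $\sum_jf_j(\xi_j)\ge\mathbb I(\xi\in B)$. Fubini's theorem and (6b) give $V(b)\le v$.

For the converse it suffices to take $v=V(b)$. Let $f_1,\dots,f_J$ be optimal in (5), with values in $[0,1]$.

First, we show that

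$$\mathbb P_j\{f_j>0\}\le v\quad\text{for all }j. \tag{7}$$

Fix $j$ and $t>0$. The sum of all the functions is at least 1 on $B$ and at least $t$ on $\{f_j>t\}\setminus B$. Its expectation is $v$ under every $\mathbb P\in\mathcal P$, so

$$v\ge\mathbb P\{B\}+t\big(\mathbb P_j\{f_j>t\}-\mathbb P\{B\}\big).$$

Taking a sequence with $\mathbb P\{B\}\to v$ gives $\mathbb P_j\{f_j>t\}\le v$. Letting $t\downarrow0$ proves (7).

Second, define $U_j(0):=\{f_j=0\}$ and $U_j(t):=\{f_j<t\}$ for $t\in(0,1]$. These sets increase with $t$, and they are nonempty by (7) and $v<1$. If $t\in\Delta$ and $\xi_j\in U_j(t_j)$ for all $j$, then $\sum_jf_j(\xi_j)<1$, and hence

$$\sum_jA_j\xi_j\le b. \tag{8}$$

Let the $i$th component of $y_j(t)$ be $\sup\{a_{ij}^\top\xi_j:\xi_j\in U_j(t)\}$. It is finite, by (8) with every other block $j'$ fixed at a point of $U_{j'}(0)$. So $y_j$ is a nondecreasing map into $\mathcal Y_j$. Taking suprema in each row of (8) gives (6a).

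Finally, $A_j\xi_j\le y_j(t)$ on $U_j(t)$, so $G_j(y_j(t))\le\mathbb P_j\{\xi_j\notin U_j(t)\}$. Together with (7) this gives (6c). It also gives

$$\sum_j\int_0^1G_j(y_j(t))\,dt\le\sum_j\int_0^1\mathbb P_j\{f_j\ge t\}\,dt=\sum_j\mathbb E_{\mathbb P_j}[f_j]=v.\qquad\square$$

**Corollary 1** *For arbitrary marginals, $Z\big(\tfrac{N\epsilon}{N+k-1}\big)\subseteq Z_N(\epsilon)\subseteq Z(\epsilon)$.*

*Proof* Let $h:=1/(N+k-1)$ and $x\in Z(Nh\epsilon)$. Take the maps of Theorem 2 for $b(x)$ and $v=Nh\epsilon\le\epsilon$. Set $y_j^\ell:=y_j((\ell+1)h)$ and $s_j^\ell:=G_j(y_j^\ell)$. Then (4b) and (4c) hold.

Row $i$ of (4a) follows from (6a) with $t_j=(\ell_j+1)h$ for $j\in J_i$ and $t_j=0$ otherwise, since these numbers sum to at most $(N-1+k)h=1$. By monotonicity, $h\sum_\ell s_j^\ell\le\int_0^1G_j(y_j(t))\,dt$, which gives (4d). The second inclusion is Lemma 1. $\square$

For $k=N=1$ this recovers the exactness theorem of [23] in the present setting.

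## 3 Marginal distributions with convex tails

We now turn to the convexity of $Z(\epsilon)$. Our assumption concerns each block on its own.

**(A1)** For every $j\in[J]$, the set $C_j:=\{y\in\mathcal Y_j:G_j(y)\le\epsilon\}$ is convex, and $G_j$ is convex on $C_j$.

If (A1) holds for $\epsilon$, it holds for all smaller risk levels. We say that a real random variable $\zeta$ has an *$\epsilon$-convex tail* if $u\mapsto\mathbb P\{\zeta>u\}$ is convex on the half-line where it is at most $\epsilon$.

**Lemma 2** *Block $j$ meets the requirement of (A1) in each of the following cases:*

(i) *$m_j=1$, $a_{ij}\ge0$ for all $i$, and $\xi_j$ has an $\epsilon$-convex tail;*

(ii) *$m_j=1$, and both $\xi_j$ and $-\xi_j$ have $\epsilon$-convex tails;*

(iii) *$\xi_j$ is a Gaussian vector and $\epsilon\le1/2$.*

*Proof* For (i) and (ii), let $H^\pm(u):=\mathbb P_j\{\pm\xi_j>u\}$ and $u^\pm(y):=\min\{y_i/|a_{ij}|:\pm a_{ij}>0\}$. Then

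$$G_j(y)=\min\big\{1,\ H^+(u^+(y))+H^-(u^-(y))\big\}, \tag{9}$$

where a term is omitted if no coefficient has the corresponding sign. For $y\in C_j$, the minimum equals the sum and each term is at most $\epsilon$. The functions $u^\pm$ are concave. The functions $H^\pm$ are nonincreasing, and those that appear are convex where they are at most $\epsilon$. Hence, for $y,y'\in C_j$ and $\lambda\in(0,1)$,

$$G_j(\lambda y+(1-\lambda)y')\le\lambda G_j(y)+(1-\lambda)G_j(y'). \tag{10}$$

This proves both parts of (A1).

For (iii), write $\xi_j$ as an affine image of a standard Gaussian vector with law $\mathbb G$. Then $1-G_j(y)=\mathbb G(K(y))$ for polyhedra satisfying $K(\lambda y+(1-\lambda)y')\supseteq\lambda K(y)+(1-\lambda)K(y')$. Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [3] states that

$$\Phi^{-1}\big(\mathbb G(\lambda K+(1-\lambda)K')\big)\ge\lambda\Phi^{-1}(\mathbb G(K))+(1-\lambda)\Phi^{-1}(\mathbb G(K'))$$

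for convex sets $K,K'$ of positive measure. For $K=K(y)$ and $K'=K(y')$ with $y,y'\in C_j$, both terms on the right are nonnegative. Since $1-\Phi$ is decreasing, and convex on $[0,\infty]$, we obtain (10). $\square$

**Remark 1** Suppose that the distribution function $F$ of $\zeta$ is concave on $[r,\infty)$. Then $\zeta$ has an $\epsilon$-convex tail for all $\epsilon<1-F(r)$. The same holds for $\epsilon=1-F(r)$ if $F(u)<F(r)$ for all $u<r$. Thus case (i) is the concave point condition of [23, Theorem 10], apart from this proviso at the endpoint. Case (ii) covers every symmetric unimodal density for $\epsilon\le1/2$, including the Student and Cauchy densities. It covers uniform distributions for all $\epsilon\in(0,1)$.

**Theorem 3** *Under Assumption (A1), the set $\{b\in\mathbb R^I:V(b)\le\epsilon\}$ is convex and $V$ is convex on it. In particular, $Z(\epsilon)$ is convex. The sets $Z_N(\epsilon)$ are convex as well.*

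*Proof* Let $v:=V(b)\le\epsilon$, $v':=V(b')\le\epsilon$ and $\lambda\in(0,1)$. Theorem 2 provides maps $y_j$ for $(b,v)$ and $y_j'$ for $(b',v')$. The maps $y_j'':=\lambda y_j+(1-\lambda)y_j'$ are nondecreasing and satisfy (6a) for $\lambda b+(1-\lambda)b'$.

By (6c), both $y_j(t)$ and $y_j'(t)$ lie in $C_j$ for every $t$. Hence (A1) gives

$$G_j(y_j''(t))\le\lambda G_j(y_j(t))+(1-\lambda)G_j(y_j'(t)).$$

So the maps $y_j''$ satisfy (6b) and (6c) with right-hand side $\lambda v+(1-\lambda)v'$. By Theorem 2,

$$V(\lambda b+(1-\lambda)b')\le\lambda v+(1-\lambda)v'.$$

The last claim holds because (4) defines a convex set of triples $(x,y,s)$. $\square$

Since Lemma 2 places no restriction on the number of inequalities, the result extends to nonlinear constraints. This gives a counterpart of Prékopa's theorem for unknown dependence.

**Corollary 2** *Suppose that every block satisfies (ii) or (iii) of Lemma 2, and let $K\subseteq\mathbb R^n\times\mathbb R^m$ be closed and convex. Then the set $\{x:\inf_{\mathbb P\in\mathcal P}\mathbb P\{(x,\xi)\in K\}\ge1-\epsilon\}$ is convex.*

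*Proof* Write $K$ as a countable intersection of closed half-spaces. By continuity of each $\mathbb P$ from above, $x$ is feasible if and only if it is feasible for the first $I$ half-spaces for every $I$. Each of these finite systems has a convex feasible set by Theorem 3. $\square$

The first example below shows that (A1) cannot be weakened as a condition on individual blocks. The second shows that convexity can fail for individual members of $\mathcal P$, so it is a property of the worst case.

**Example 1** Take any block $\xi_1$ and a second block $\xi_2$ that is uniform on $[0,1]$. Consider the inequalities $A_1\xi_1\le y$ and $\xi_2\le z$, with decision $(y,z)\in\mathcal Y_1\times\mathbb R$. Here $k=1$, so Corollary 1 gives

$$Z(\epsilon)=\{(y,z):G_1(y)+(1-z)_+\le\epsilon\}=\{(y,z):y\in C_1,\ z\ge1-\epsilon+G_1(y)\}.$$

This is a translate of the epigraph of $G_1$ over $C_1$. It is convex if and only if the first block meets (A1). $\square$

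**Example 2** Let $\epsilon\le3/4$ and $h:=\epsilon/3$, and let $\xi_1$ be uniform on $[0,1]$. Put $\xi_2:=(\xi_1+2h)\bmod 4h$ if $\xi_1<4h$, and $\xi_2:=\xi_1$ otherwise. Both marginals are uniform. The system $\xi_1\ge x_1,\ \xi_2\ge x_2$ is violated with probability $\epsilon$ at $x=(3h,h)$ and at $x=(h,3h)$. At their midpoint it is violated with probability $4\epsilon/3$. $\square$

## 4 The exact loss with $N$ layers

Under (A1), the sampling in Corollary 1 can be replaced by averaging, which yields the optimal factor. For $k\ge2$ let

$$\rho:=1+\frac{k-2}{2N}.$$

We use the known fact [6] that there exist $k$ random variables, each uniform on $[0,1]$, whose sum is identically $k/2$. They can be assembled from a uniform variable $u$ by combining pairs $(u,1-u)$ with at most one triple. The triple is $(u,u+\frac12,1-2u)$ for $u<\frac12$, and $(u,u-\frac12,2-2u)$ otherwise. Constant-sum thresholds of this kind also underlie Lovász's bound on vertex covers of $k$-partite hypergraphs (see [1]).

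**Theorem 4** *Under Assumption (A1), for all $k\ge2$ and $N\ge1$,*

$$Z(\epsilon/\rho)\subseteq Z_N(\epsilon)\subseteq Z(\epsilon).$$

*Proof* The second inclusion is Lemma 1. Let $x\in Z(\epsilon/\rho)$, and take the maps of Theorem 2 for $b(x)$ and $v=\epsilon/\rho$. Put $h:=1/(N\rho)=1/(N-1+k/2)$, so that $Nh\le1$. Define

$$y_j^\ell:=\frac1h\int_{\ell h}^{(\ell+1)h}y_j(t)\,dt,\qquad s_j^\ell:=\frac1h\int_{\ell h}^{(\ell+1)h}G_j(y_j(t))\,dt.$$

Monotonicity gives (4b). By (6c), $y_j$ takes values in the closed convex set $C_j$, on which $G_j$ is convex and lower semicontinuous. Jensen's inequality therefore gives (4c). By (6b), $\sum_{j,\ell}s_j^\ell\le\epsilon/(\rho h)=N\epsilon$, which is (4d).

To check (4a), fix a row $i$ and nonnegative integers $\ell_j$ with $\sum_j\ell_j\le N-1$. Since $|J_i|\le k$, there are variables $u_j$, $j\in J_i$, each uniform on $[0,1]$, with $\sum_{j\in J_i}u_j\le k/2$. Set $t_j:=h(\ell_j+u_j)$ for $j\in J_i$ and $t_j:=0$ otherwise. Then $\sum_jt_j\le h(N-1+k/2)=1$, so (6a) holds at this random point.

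Take expectations in row $i$ of (6a). We have $\mathbb E[y_j(t_j)]=y_j^{\ell_j}$ for $j\in J_i$, and the other blocks contribute zero to this row. This gives row $i$ of (4a). $\square$

**Corollary 3** *Suppose that Assumption (A1) holds and every inequality involves at most two blocks. Then*

$$Z(\epsilon)=\Big\{x:\exists\,y_j\in\mathcal Y_j,\ j\in[J],\ \text{with }\sum_jy_j\le b(x),\ \sum_jG_j(y_j)\le\epsilon\Big\}.$$

*Proof* Apply Theorem 4 with $k=2$ and $N=1$. $\square$

Thus, under (A1), the sharpness of the standard bound for two summands [13,18] extends to any number of two-block inequalities on any graph. The next examples compare this result with $Z_B$ and show the role of our assumptions.

**Example 3** Let $J\ge2$ scalar blocks be standard normal and let $\epsilon\le1/2$. Impose $\xi_j+\xi_{j'}\le x$ for all $j<j'$. By Corollary 3, symmetry and convexity,

$$Z(\epsilon)=\{x:J(1-\Phi(x/2))\le\epsilon\}.$$

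Applying the case $J=2$ to each row gives

$$Z_B=\{x:J(J-1)(1-\Phi(x/2))\le\epsilon\}.$$

Allocating risk to inequalities therefore overstates it by the factor $J-1$. $\square$

**Example 4** Keep the inequalities of Example 3, but take three Bernoulli blocks with success probability $0.1$, and let $x=1$. A violation needs two successes, so $x\in Z(0.15)$ by Markov's inequality.

Each $G_j$ takes values in $\{0,0.1,1\}$. Membership in $Z_1(0.15)$ would require two blocks with $G_j(y_j)=0$, and their common row would then read $2\le1$. So Corollary 3 fails without (A1). $\square$

**Example 5** Let $\xi_1,\xi_2$ be standard normal, $\epsilon\le1/2$ and $q:=\Phi^{-1}(1-\epsilon)$. Consider the inequality $x_1\xi_1+x_2\xi_2\le q$, which has left-hand side uncertainty. The points $(1,0)$ and $(0,1)$ are feasible.

By Corollary 3, applied with the coefficients fixed, their midpoint is feasible only if $(1-\Phi(u_1))+(1-\Phi(u_2))\le\epsilon$ for some $u_1+u_2\le2q$. This is impossible, because $\min\{u_1,u_2\}\le q$. Hence the convexity result for Gaussian left-hand side uncertainty in [23, Theorem 9] does not extend to inequalities with several blocks, however small $\epsilon$ is. $\square$

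We next show that the factor $\rho$ cannot be reduced.

**Theorem 5** *Let $k\ge2$, $N\ge1$ and $\epsilon/\rho<v<1$. There is an instance with one inequality and $k$ scalar blocks that satisfies (A1) and has $Z(v)\not\subseteq Z_N(\epsilon)$.*

*Proof* Let $(L_1,\dots,L_k)$ be uniform on the nonnegative integer vectors with sum $N-1$. Its common marginal $\pi_\ell:=\mathbb P\{L_j=\ell\}$ is proportional to $\binom{N-\ell+k-3}{k-2}$, and so is nonincreasing for $0\le\ell\le N-1$.

Let each $\xi_j$ have density $v\pi_\ell$ on $[\ell,\ell+1)$ for $0\le\ell\le N-1$, and density $v\pi_0$ on $[u_0,0)$, where $u_0:=-(1-v)/(v\pi_0)$. The common tail function $G$ is convex on $[u_0,\infty)$, so (A1) holds.

Consider the inequality $\sum_j\xi_j\le x$ at the point

$$x:=N\rho=N-1+k/2=k\sum_\ell\pi_\ell(\ell+\tfrac12).$$

We have $\sum_j\mathbb E[(\xi_j)_+]=vx$, so $x\in Z(v)$ by Markov's inequality.

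Suppose that $(x,y,s)$ satisfies (4a)–(4c). Since $G(y_j^\ell)\le\epsilon<1$, we have $y_j^\ell>u_0$. The tangent to $G$ at $\ell+\frac12$ then gives

$$s_j^\ell\ge G(\ell+\tfrac12)-v\pi_\ell\big(y_j^\ell-\ell-\tfrac12\big).$$

Averaging (4a) over $(L_1,\dots,L_k)$ gives $\sum_{j,\ell}\pi_\ell\,(y_j^\ell-\ell-\frac12)\le0$. Since $G$ is linear on each $[\ell,\ell+1]$, it follows that

$$\sum_{j,\ell}s_j^\ell\ge k\sum_\ell G(\ell+\tfrac12)=k\int_0^NG(u)\,du=vx=vN\rho>N\epsilon.$$

Thus (4d) fails, and $x\notin Z_N(\epsilon)$. $\square$

## 5 Computational complexity

This section gives a compact formulation of $Z_N(\epsilon)$. It then shows that the polynomial dependence on the inverse accuracy cannot be made logarithmic unless P = NP.

### 5.1 A polynomial-size formulation

There are exponentially many constraints in (4a), but they can be encoded by dynamic programming. A similar encoding is used in [15]. There the state is the value of a partial sum, which leads to pseudopolynomial size. Here the state is the number of layers used.

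Let $\mathrm{OPT}(\epsilon):=\inf\{c^\top x:x\in S\cap Z(\epsilon)\}$ and $\mathrm{OPT}_N:=\inf\{c^\top x:x\in S\cap Z_N(\epsilon)\}$.

**Theorem 6** *Suppose that Assumption (A1) holds, $k\ge2$, $\delta\in(0,1]$ and $N=\lceil k/(2\delta)\rceil$.*

(i) *Constraints (4a) can be replaced by $O(Ik^3/\delta^2)$ linear inequalities with $O(Ik^2/\delta)$ additional variables.*

(ii) *$\mathrm{OPT}(\epsilon)\le\mathrm{OPT}_N\le\mathrm{OPT}(\epsilon/(1+\delta))$. If $S$ is convex and $\mathrm{OPT}(\epsilon)$ and $\mathrm{OPT}(\epsilon/2)$ are finite, then*

$$\mathrm{OPT}_N-\mathrm{OPT}(\epsilon)\le2\delta\,\big[\mathrm{OPT}(\epsilon/2)-\mathrm{OPT}(\epsilon)\big].$$

(iii) *Suppose that the blocks are scalar, their densities are piecewise constant with finitely many pieces, $S$ is a polyhedron, and all data are rational. Then $\mathrm{OPT}_N$ is the value of a linear program of size polynomial in the input size and $1/\delta$. Its solutions are feasible for (1).*

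*Proof* (i) Fix a row $i$ and write $J_i=\{j_1,\dots,j_p\}$. Introduce variables $w_r^\ell$ with $w_0^\ell=0$ and

$$w_r^\ell\ge w_{r-1}^{\ell-\ell'}+\big(y_{j_r}^{\ell'}\big)_i\quad(r\in[p],\ 0\le\ell'\le\ell\le N-1),\qquad w_p^{N-1}\le b_i(x). \tag{11}$$

By induction on $r$, the least $w_r^\ell$ allowed by the recursion is the maximum of $\sum_{r'\le r}(y_{j_{r'}}^{\ell_{r'}})_i$ over nonnegative integers with $\ell_1+\dots+\ell_r\le\ell$. Hence (11) is solvable if and only if row $i$ of (4a) holds. Each row needs $O(kN)$ variables and $O(kN^2)$ inequalities.

(ii) Since $\rho\le1+\delta$, the first claim follows from Theorem 4. For the second, let $\lambda:=2\delta/(1+\delta)\le1$, $x\in S\cap Z(\epsilon)$ and $x'\in S\cap Z(\epsilon/2)$. By Theorem 3, the point $(1-\lambda)x+\lambda x'\in S$ has worst-case violation probability at most $(1-\lambda/2)\epsilon=\epsilon/(1+\delta)$. Taking infima over $x$ and $x'$ and using $\lambda\le2\delta$ proves the claim.

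(iii) By (9), the constraint $G_j(y)\le s\le\epsilon$ holds if and only if there are $u^\pm,s^\pm$ with

$$|a_{ij}|u^\pm\le y_i\ \text{ whenever }\pm a_{ij}>0,\qquad H^\pm(u^\pm)\le s^\pm,\qquad s^++s^-\le s\le\epsilon,$$

where a sign is omitted if no coefficient has it. Equivalently, $(u^+,u^-,s)$ must lie in

$$E_j:=\{(u^+,u^-,s):H^+(u^+)+H^-(u^-)\le s\le\epsilon\}.$$

The set $E_j$ is the preimage of $\{(y,s):G_j(y)\le s\le\epsilon\}$ under the linear map $y_i=|a_{ij}|u^\pm$, so it is convex by (A1). It is also a union of rational polyhedra in dimension at most three, one for each pair of linear pieces of $H^+$ and $H^-$. Hence it is a rational polyhedron whose description can be computed in polynomial time. Together with (i), this gives the linear program. Feasibility for (1) follows from Lemma 1. $\square$

**Remark 2** The same encoding handles some systems with exponentially many rows. Consider an acyclic project network with arc set $\mathcal A$, in which activity $e$ takes time $\xi_e-x_e$ and every source–sink path must finish by a deadline $T$. By (9), each $y_e^\ell$ may be taken to have one common value $u_e^\ell$ on all paths through $e$. Then (4a) becomes

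$$w^\ell_{\rm source}=0,\qquad w_{\nu'}^\ell\ge w_\nu^{\ell-\ell'}+u_e^{\ell'}-x_e\ \ \text{for }e=(\nu,\nu'),\ 0\le\ell'\le\ell<N,\qquad w_{\rm sink}^{N-1}\le T.$$

This system has $O(|\mathcal A|N^2)$ inequalities, and $k$ is the largest number of arcs on a path.

### 5.2 Hardness of high accuracy

The hardness result in [11] uses discrete marginals, which do not satisfy (A1) in general. We show that auxiliary inequalities can make uniform marginals equally hard. The construction needs the following joint mixability theorem of Wang and Wang.

**Theorem 7** (Theorem 3.2 in [21]) *Consider finitely many distributions with nonincreasing densities on bounded supports $[l_r,u_r]$ and with means $\mu_r$. They have a coupling with constant sum if and only if*

$$\sum_rl_r+\max_r(u_r-l_r)\le\sum_r\mu_r\le\sum_ru_r-\max_r(u_r-l_r).$$

The second inequality follows from the first, because $\mu_r-l_r\le u_r-\mu_r$ for a nonincreasing density.

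**Theorem 8** *Fix a rational $\epsilon\in(0,1)$, and let all blocks be scalar and uniform on $[0,1]$. Given rational $a_{ij}\ge0$, $b$ and $\delta>0$ in binary, it is NP-hard to distinguish $V(b)\ge(1+\delta)\epsilon$ from $V(b)\le\epsilon$. In particular, deciding membership in the convex set $Z(\epsilon)$ is coNP-hard.*

*Proof* We reduce from the following problem.

(Subset Sum): Given positive integers $d_1,\dots,d_R\le D$ with $R\ge3$, is there a set $E\subseteq[R]$ with $\sum_{r\in E}d_r=D$?

*Construction.* Let

$$\gamma:=\frac1{3D+1},\qquad w_r:=3\gamma d_r\in[3\gamma,1-\gamma],\qquad W:=\sum_r(2-w_r),\qquad M:=\frac W\epsilon.$$

Then $3<W<2R$ and $M>W$. We multiply all probabilities by $M$ and call the results *masses*. For each $r$ put

$$p_r:=2-\tfrac32w_r,\qquad q_r:=\tfrac12\big[(1-w_r)^2+(1-\tfrac12w_r)^2\big],\qquad z_r:=1-\frac{q_r}{p_r},\qquad\sigma_r:=\frac{p_r}{z_r}.$$

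We have $\frac12<p_r<2$ and $p_r^2/4\le q_r<p_r/2$. Therefore $\frac12<z_r<\frac78$ and $\sigma_r>\frac12$.

For each $r$ we introduce four uniform variables of total mass $M$:

| variable | mass per unit length | right endpoint |
|---|---|---|
| $\alpha_r$ | $1$ | $w_r$ |
| $\beta_r$ | $2$ | $1-w_r/2$ |
| $\zeta_r$ and $\zeta_r'$ | $\sigma_r$ | $z_r$ |

All left endpoints are negative, because $M>3$. The inequalities are

$$\alpha_r+\beta_r\le1,\quad r\in[R], \tag{12a}$$

$$\beta_r+\zeta_r+\zeta_r'\le1,\quad r\in[R], \tag{12b}$$

$$\sum_r(2\alpha_r-w_r)\le1-2\gamma. \tag{12c}$$

Rescaling each variable to $[0,1]$ gives an instance of the stated form and of polynomial size.

*No instances.* Suppose that no subset sums to $D$. Define

$$f:=\sum_r\Big[\alpha_r\,\mathbb I(\alpha_r>w_r/2)+(\beta_r)_++(\zeta_r)_++(\zeta_r')_+\Big]\ge0.$$

We claim that $f\ge1$ whenever (12) is violated. This is clear for (12b). If (12a) is violated, then $\alpha_r>w_r/2$, so $f\ge\alpha_r+\beta_r>1$.

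If (12c) is violated, let $E:=\{r:\alpha_r>w_r/2\}$. Then

$$\sum_{r\in E}w_r\ge\sum_{r\in E}(2\alpha_r-w_r)>1-2\gamma=(3D-1)\gamma.$$

Hence $\sum_{r\in E}d_r\ge D$. Equality is excluded, so $\sum_{r\in E}w_r\ge3\gamma(D+1)=1+2\gamma$. It follows that $2\sum_{r\in E}\alpha_r>(1-2\gamma)+(1+2\gamma)=2$, which proves the claim.

Under any coupling, the integral of $f$ with respect to mass is

$$\sum_r\Big[\tfrac38w_r^2+(1-\tfrac12w_r)^2+p_r-q_r\Big]=\sum_r\big(p_r+\tfrac12w_r\big)=W.$$

Therefore $V(b)\le W/M=\epsilon$.

*Yes instances.* Suppose that $\sum_{r\in E}d_r=D$, so that $\sum_{r\in E}w_r=1-\gamma$. Let $\theta:=(1-\epsilon)\gamma/(10R)$, and put $\theta_r:=\theta$ for $r\in E$ and $\theta_r:=0$ otherwise. For each inequality we construct a measure on its variables that is concentrated on points violating it.

For (12c), let $u$ have unit density on $(0,\theta)$. Put $\alpha_r=w_r-u$ for $r\in E$ and $\alpha_r=w_r/2-u$ otherwise. The left-hand side of (12c) equals $1-\gamma-2Ru>1-2\gamma$. This measure has mass $\theta$.

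For (12a), let $\alpha_r$ have unit density on $(w_r/2+\theta^2,\ w_r-\theta_r)$, and put $\beta_r=1+\theta^2-\alpha_r$. This measure has mass $w_r/2-\theta_r-\theta^2>0$. It uses $\beta_r$ with unit density, and only inside $(1-w_r+\theta_r,\ 1-w_r/2)$.

For (12b), drop the index $r$ from $w,p,q,z,\sigma$, and put

$$\tau:=(1-w)\theta_r-4\theta^2,\qquad l:=(\theta_r-\tau)/2.$$

Then $|\tau|\le\theta$ and $0\le l\le\theta<1-w$. Give $\beta_r$ density 2 on $[l,\,1-w+\theta_r]$ and density 1 on $(1-w+\theta_r,\,1-w/2]$. Give each of $\zeta_r$ and $\zeta_r'$ density $\sigma$ on $[-\tau/\sigma,z]$. Each of these three measures has mass $p+\tau<M$, and their first moments sum to

$$\Big[q+(1-w)\theta_r+\frac{\theta_r^2}2-l^2\Big]+\Big[p-q-\frac{\tau^2}\sigma\Big]\ge p+(1-w)\theta_r-3\theta^2>p+\tau.$$

After normalization, their means therefore sum to more than 1. Their densities are nonincreasing. The right endpoint of any one of them plus the left endpoints of the other two is at most

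$$\max\{1-w/2+4\theta,\ z+3\theta\}\le1,$$

where we used $\theta\le\gamma/30\le1/120$, $w\ge3\gamma$ and $z<7/8$. By Theorem 7, the three measures have a coupling with constant sum. This constant exceeds 1, so the coupling violates (12b).

The total mass of the $2R+1$ measures is

$$\theta+\sum_r\Big[\frac{w_r}2-\theta_r-\theta^2+p_r+(1-w_r)\theta_r-4\theta^2\Big]=W+\gamma\theta-5R\theta^2.$$

This number is at least $W+\gamma\theta/2$. It is at most $W+\theta\le M$, since $\theta\le1-\epsilon\le M-W$.

For every variable, the densities used above add up to at most its prescribed density. Place the $2R+1$ measures on disjoint events of a space of total mass $M$. For each variable, the unused part of its marginal has the same mass as the part of the space on which the variable is not yet specified. On that part, we draw the variable from the unused portion of its marginal.

This defines a member of $\mathcal P$ with violation probability at least $(W+\gamma\theta/2)/M$. Hence $V(b)\ge(1+\delta)\epsilon$ for

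$$\delta:=\frac{(1-\epsilon)\gamma^2}{40R^2},$$

which has polynomial encoding length. $\square$

The linear program of Theorem 6, used at a slightly larger risk level, solves the same distinguishing problem in time polynomial in the input size and $1/\delta$.

## 6 Conclusion

We have shown that joint chance constraints with known marginals and right-hand side uncertainty do not need separability to be convex. A convex tail for each block is enough. Under this condition, the union bound over blocks is exact when each inequality has at most two blocks. With $k$ blocks per inequality and $N$ layers, its worst-case loss in risk is exactly the factor $1+(k-2)/(2N)$. For scalar blocks with piecewise constant densities this yields an approximation scheme by linear programming, while exact feasibility testing is coNP-hard.

Our hardness proof uses one inequality with many blocks, and it leaves open the complexity of high accuracy for fixed $k\ge3$. It would also be interesting to know whether convexity persists when the blocks with known distributions overlap. In that case the functions in (5) need not admit a nonnegative normalization.
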